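\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}

\title{On the convergence of the alternating randomized\\ block Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating randomized block Kaczmarz (ARBK) method solves $AXB=F$ by interlacing projection steps for $AY=F$ and $XB=Y$. Wu, Zhou, and Tian proved its linear convergence by treating the error in $Y$ as a perturbation of the second system. We give a short proof that needs no perturbation estimate. The error in $Y$ always has $B$ as a right factor, and once this factor is taken out, the error recurrence contains only two orthogonal projectors. Averaging them gives the theorem. It also replaces a constant in the original bound, which can be arbitrarily large, by one that is never larger and never exceeds one.
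\end{abstract}

\section{Introduction}
Fitting a tensor-product B-spline surface to gridded data leads to the linear matrix equation
\begin{equation}\label{eq:AXB}
AXB=F,
\end{equation}
with given $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{p\times q}$, $F\in\mathbb{R}^{m\times q}$ and unknown $X\in\mathbb{R}^{n\times p}$. The same equation occurs in image restoration. Row-action methods suit large instances because each step reads only part of the data. Examples are the global randomized block Kaczmarz method \cite{NZ}, the sketch-and-project method \cite{BGLLW}, and the deterministic and randomized methods in \cite{WLQH}.

Another approach splits \eqref{eq:AXB} into
\begin{equation}\label{eq:split}
AY=F\quad\text{and}\quad XB=Y
\end{equation}
and takes one Kaczmarz step on each system in turn. With single rows and columns this is the CME-RK method of Xing, Bao, and Li \cite{XBL}. With blocks it is the {\it alternating randomized block Kaczmarz} (ARBK) method of Wu, Zhou, and Tian \cite{WZT}. Both convergence proofs regard the error in $Y$ as a general perturbation of the right-hand side of $XB=Y$. They bound this error, estimate how much a pseudoinverse can amplify it, and finally convert the initial error in $Y$ into an initial error in $X$. The analyses of interlaced methods for factorized systems \cite{MNR18,Cas} take the same view.

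In this work, we prove the main theorem of \cite{WZT} without the amplification estimate and without the conversion. The step for $AY=F$ multiplies the error from the left, so it preserves the right factor $B$ present in $Y^{(0)}=X^{(0)}B$. In the step for $XB=Y$, that factor combines with the pseudoinverse to form an orthogonal projector. Hence no amplification takes place.

The argument has precedents for linear systems. Dumitrescu \cite{Dum} identified the auxiliary vector of the extended Kaczmarz method as the residual of a hidden iterate. An error recurrence of the shape we obtain is built into the extended Gauss--Seidel method \cite{MNR15}; see Du \cite[proof of Theorem 3.4]{Du}. The use of mean projectors follows Gower and Richt\'arik \cite{GR}, and the use of pavings follows Needell and Tropp \cite{NT}. Our contribution is the reduction of ARBK to a recurrence in projectors alone, and the shorter proof and smaller constant that result.

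Section \ref{sec:method} recalls the method and the theorem to be proved. Section \ref{sec:conv} contains the proof, which relies on no cited result. Section \ref{sec:ex} works out two examples, and Section \ref{sec:concl} concludes.

Throughout, $A$ and $B$ are nonzero. We write $M^\dagger$ for the Moore--Penrose pseudoinverse, $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$ for the largest and the smallest nonzero singular value. The rows of $M$ indexed by $U$ form $M_{U,:}$, and the columns indexed by $V$ form $M_{:,V}$. A row is said to lie in a subspace when its transpose does. The relation $M\preceq N$ means that $N-M$ is positive semidefinite, and $0^0=1$.

\section{The ARBK method}\label{sec:method}
This section fixes the iteration and the index sets, and then states the known estimate.

\subsection{The iteration}
Let $S$ be a partition of $\{1,\dots,m\}$ into $s$ blocks and $T$ a partition of $\{1,\dots,q\}$ into $t$ blocks. Given $X^{(0)}$, the method sets $Y^{(0)}=X^{(0)}B$. For $k=0,1,2,\dots$, it draws $U_k\in S$ and then $V_k\in T$, each uniformly and independently of all earlier draws, and computes
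\begin{align}
Y^{(k+1)}&=Y^{(k)}+A_{U_k,:}^\dagger\bigl(F_{U_k,:}-A_{U_k,:}Y^{(k)}\bigr),\label{eq:Y}\\
X^{(k+1)}&=X^{(k)}+\bigl(Y^{(k+1)}_{:,V_k}-X^{(k)}B_{:,V_k}\bigr)B_{:,V_k}^\dagger.\label{eq:X}
\end{align}

\subsection{The index sets}
The quality of the partitions is measured as in \cite{NT}.

\begin{definition}
Nonnegative numbers $\alpha_A,\beta_A$ are {\it paving bounds} for $S$ if the eigenvalues of $A_{U,:}A_{U,:}^T$ lie in $[\alpha_A,\beta_A]$ for all $U\in S$. Nonnegative numbers $\alpha_B,\beta_B$ are paving bounds for $T$ if the eigenvalues of $B_{:,V}^TB_{:,V}$ lie in $[\alpha_B,\beta_B]$ for all $V\in T$.
\end{definition}

In \cite{WZT} the partitions are generated at random, once, before the iteration starts, and they are held fixed in the analysis. We allow arbitrary partitions, so every outcome of that construction is covered. Put
\[
\widehat\gamma=1-\frac{\sigma_{\min}^2(A)}{s\beta_A},\qquad
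\widetilde\gamma=1-\frac{\sigma_{\min}^2(B)}{t\beta_B},\qquad
c=\frac{\sigma_{\max}^2(B)}{t\alpha_B},
\]
with $c=\infty$ if $\alpha_B=0$.

\subsection{The known estimate}
The hypotheses in \cite{WZT} are the following.
\begin{itemize}
\item[(H1)] The equations \eqref{eq:split} are consistent. Equivalently, $X^*=A^\dagger FB^\dagger$ solves \eqref{eq:AXB}.
\item[(H2)] The rows of $X^{(0)}$ lie in $\range(B)$, and the columns of $Y^{(0)}$ lie in $\range(A^T)$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.1]{WZT}}]\label{thm:WZT}
Under {\rm(H1)} and {\rm(H2)}, $X^{(k)}$ tends to $X^*$ linearly in mean square. If $\alpha_B>0$, then for all $k\ge0$,
\begin{equation}\label{eq:WZT}
E\|X^{(k+1)}-X^*\|_F^2\le
\Bigl(\widetilde\gamma^{\,k+1}+c\sum_{\ell=0}^k\widehat\gamma^{\,\ell+1}\widetilde\gamma^{\,k-\ell}\Bigr)\|X^{(0)}-X^*\|_F^2.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{WZT} the factor in parentheses is written as $\overline\gamma_k\widetilde\gamma^{\,k+1}$, where $\overline\gamma_k=1+c\sum_{\ell=0}^k(\widehat\gamma/\widetilde\gamma)^{\ell+1}$. The expanded form also makes sense for $\widetilde\gamma=0$. No rank assumption is made on $A$ or $B$. Allowing $\sigma_{\min}$ to denote a zero singular value would only weaken \eqref{eq:WZT}.
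\end{remark}

\section{Convergence analysis of the ARBK method}\label{sec:conv}
We work with the orthogonal projectors
\[
P_k=A_{U_k,:}^\dagger A_{U_k,:},\qquad Q_k=B_{:,V_k}B_{:,V_k}^\dagger
\]
and their means $\overline P=E[P_k]$ and $\overline Q=E[Q_k]$. Define the $n\times p$ matrices
\[
D_k=X^{(k)}-X^*,\qquad Z_0=D_0,\qquad Z_{k+1}=(I-P_k)Z_k.
\]
The first lemma eliminates $Y^{(k)}$, and the second bounds the two means.

\begin{lemma}\label{lem:factor}
Under {\rm(H1)} and {\rm(H2)}, for all $k\ge0$,
\begin{equation}\label{eq:D}
D_{k+1}=D_k(I-Q_k)+Z_{k+1}Q_k.
\end{equation}
The columns of $Z_k$ lie in $\range(A^T)$, and the rows of $D_k$ lie in $\range(B)$.
\end{lemma}

\begin{proof}
Since $F=AX^*B$, step \eqref{eq:Y} multiplies $Y^{(k)}-X^*B$ from the left by $I-P_k$. This difference starts at $Z_0B$, so
\begin{equation}\label{eq:factor}
Y^{(k)}-X^*B=Z_kB\qquad(k\ge0).
\end{equation}
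The correction in \eqref{eq:X} is therefore $(Z_{k+1}-D_k)B_{:,V_k}B_{:,V_k}^\dagger=(Z_{k+1}-D_k)Q_k$, which is \eqref{eq:D}.

By (H2), $X^{(0)}=X^{(0)}BB^\dagger$, so $Z_0=D_0=(Y^{(0)}-A^\dagger F)B^\dagger$ has both range properties. They persist because the columns of $P_k$ lie in $\range(A^T)$ and the rows of $Q_k$ lie in $\range(B)$.
\end{proof}

\begin{lemma}\label{lem:mean}
For $u\in\range(A^T)$ and $v\in\range(B)$,
\[
0\le u^T(I-\overline P)u\le\widehat\gamma\,u^Tu,\qquad
0\le v^T(I-\overline Q)v\le\widetilde\gamma\,v^Tv.
\]
In particular, $\widehat\gamma,\widetilde\gamma\in[0,1)$. Also $\|\overline Q\|_2\le\min\{1,c\}$.
\end{lemma}

\begin{proof}
The projector $MM^\dagger$ is obtained from $MM^T$ by changing every nonzero eigenvalue to $1$. If those eigenvalues lie in $[\alpha,\beta]$, then $\alpha MM^\dagger\preceq MM^T\preceq\beta MM^\dagger$. Taking $M=A_{U,:}^T$ or $M=B_{:,V}$ and summing over the blocks gives
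\[
A^TA\preceq s\beta_A\overline P,\qquad
t\alpha_B\overline Q\preceq BB^T\preceq t\beta_B\overline Q.
\]
The claims follow, since $u^TA^TAu\ge\sigma_{\min}^2(A)u^Tu$, $v^TBB^Tv\ge\sigma_{\min}^2(B)v^Tv$, and a mean of orthogonal projectors lies between $0$ and $I$.
\end{proof}

We can now prove Theorem \ref{thm:WZT} in a stronger form.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\theta=\|\overline Q\|_2$. For all $k\ge0$,
\begin{equation}\label{eq:main}
E\|X^{(k+1)}-X^*\|_F^2\le
\Bigl(\widetilde\gamma^{\,k+1}+\theta\sum_{\ell=0}^k\widehat\gamma^{\,\ell+1}\widetilde\gamma^{\,k-\ell}\Bigr)\|X^{(0)}-X^*\|_F^2.
\end{equation}
Consequently, Theorem \ref{thm:WZT} holds.
\end{theorem}

\begin{proof}
As $P_k$ and $Q_k$ are orthogonal projectors, the definition of $Z_{k+1}$ and \eqref{eq:D} give
\begin{equation}\label{eq:gram}
\begin{aligned}
Z_{k+1}^TZ_{k+1}&=Z_k^T(I-P_k)Z_k,\\
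D_{k+1}D_{k+1}^T&=D_k(I-Q_k)D_k^T+Z_{k+1}Q_kZ_{k+1}^T.
\end{aligned}
\end{equation}
Here $P_k$ is independent of $Z_k$, and $Q_k$ is independent of $(D_k,Z_{k+1})$. So, on taking traces and expectations, we may replace each projector by its mean. With $z_k=E\|Z_k\|_F^2$ and $d_k=E\|D_k\|_F^2$, we get
\begin{align*}
z_{k+1}&=E\Tr\bigl(Z_k^T(I-\overline P)Z_k\bigr)\le\widehat\gamma z_k,\\
d_{k+1}&=E\Tr\bigl(D_k(I-\overline Q)D_k^T+Z_{k+1}\overline QZ_{k+1}^T\bigr)\le\widetilde\gamma d_k+\theta z_{k+1},
\end{align*}
by Lemma \ref{lem:mean} applied to the columns of $Z_k$ and the rows of $D_k$. Since $z_0=d_0$, we have $d_{k+1}\le\widetilde\gamma d_k+\theta\widehat\gamma^{\,k+1}d_0$, and \eqref{eq:main} follows by induction.

Now $\theta\le c$ gives \eqref{eq:WZT}, and $\theta\le1$ gives $d_k\le(k+1)\max\{\widehat\gamma,\widetilde\gamma\}^kd_0$, so the convergence is linear.
\end{proof}

\begin{remark}
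An orthogonal splitting and the final scalar recursion are common to this proof and to those in \cite{WZT,XBL}. The difference is \eqref{eq:factor}. Without it, one has to carry the $n\times q$ error $R_k=Y^{(k)}-X^*B$ and prove two further estimates,
\begin{equation}\label{eq:old}
E\bigl\|(R_{k+1})_{:,V_k}B_{:,V_k}^\dagger\bigr\|_F^2\le\frac{E\|R_{k+1}\|_F^2}{t\alpha_B},\qquad
\|R_0\|_F^2\le\sigma_{\max}^2(B)\|D_0\|_F^2;
\end{equation}
see \cite[(3.5) and (3.7)]{WZT}. Neither is used above. The lower paving bound plays no part in \eqref{eq:main} and serves only to compare $\theta$ with $c$. Thus \eqref{eq:main} also covers blocks with linearly dependent columns, for which $c=\infty$.
\end{remark}

\begin{remark}
The sampling law enters only through $\overline P$ and $\overline Q$. The CME-RK method draws single rows and columns with probabilities proportional to their squared norms, so $\overline P=A^TA/\|A\|_F^2$ and $\overline Q=BB^T/\|B\|_F^2$. The same proof then gives \eqref{eq:main} with $\widehat\gamma$, $\widetilde\gamma$, $\theta$ replaced by
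\[
1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad
1-\frac{\sigma_{\min}^2(B)}{\|B\|_F^2},\qquad
\frac{\sigma_{\max}^2(B)}{\|B\|_F^2}.
\]
This is the CME-RK estimate \cite[(2.14)]{XBL}.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples can be computed by hand. The first shows that \eqref{eq:main} can be an equality for every $k$.

\begin{example}
Let $A$ and $B$ be identity matrices, with any partitions and with all paving bounds equal to $1$. Then $\overline P=I/s$ and $\overline Q=I/t$, so $\widehat\gamma=1-1/s$, $\widetilde\gamma=1-1/t$, and $\theta=c=1/t$. The recurrences for $z_k$ and $d_k$ hold with equality, and hence so does \eqref{eq:main}.
\end{example}

The second shows what is lost by regarding $R_k$ as a general perturbation.

\begin{example}
Let $A=I_2$ and $B=[\,1\ \ \varepsilon\,]$ with $0<\varepsilon<1$, and use blocks of size one. With $\beta_A=\beta_B=1$ and $\alpha_B=\varepsilon^2$, we have
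\[
\widehat\gamma=\frac12,\qquad \widetilde\gamma=\frac{1-\varepsilon^2}{2},\qquad
\theta=1,\qquad c=\frac{1+\varepsilon^2}{2\varepsilon^2}.
\]
For each $k$, the factor in \eqref{eq:WZT} tends to infinity as $\varepsilon\to0$, whereas the factor in \eqref{eq:main} is at most $(k+2)2^{-(k+1)}$. The first estimate in \eqref{eq:old} cannot be improved for general perturbations, since it is an equality for any fixed matrix with zero first column. By \eqref{eq:factor}, no nonzero perturbation of that kind ever occurs.
\end{example}

\section{Conclusions}\label{sec:concl}
The error of the auxiliary ARBK iterate keeps the right factor $B$ with which it starts. Taking this factor out leaves a recurrence in two orthogonal projectors, and the theorem of Wu, Zhou, and Tian follows by averaging the identities \eqref{eq:gram}. The constant $\sigma_{\max}^2(B)/(t\alpha_B)$ is thereby replaced by $\|\overline Q\|_2\le1$. We have not determined whether this constant can be lowered further when the nonzero eigenvalues of $\overline Q$ are unequal.

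\begin{thebibliography}{99}
\bibitem{BGLLW} W. Bao, Z. Guo, W. Li, Y. Lv, and J. Wang, {\it A sketch-and-project method for solving the matrix equation $AXB=C$}, arXiv:2306.03345, 2023.

\bibitem{Cas} A. Castillo, J. Haddock, I. Hartsock, P. Hoyos, L. Kassab, A. Kryshchenko, K. Larripa, D. Needell, S. Suryanarayanan, and K. Yacoubou-Djima, {\it Randomized Kaczmarz methods for t-product tensor linear systems with factorized operators}, arXiv:2412.10583, 2024.

\bibitem{Du} K. Du, {\it Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms}, arXiv:1801.03250, 2018.

\bibitem{Dum} B. Dumitrescu, {\it On the relation between the randomized extended Kaczmarz algorithm and coordinate descent}, arXiv:1405.6920, 2014.

\bibitem{GR} R. M. Gower and P. Richt\'arik, {\it Randomized iterative methods for linear systems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1660--1690.

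\bibitem{MNR15} A. Ma, D. Needell, and A. Ramdas, {\it Convergence properties of the randomized extended Gauss--Seidel and Kaczmarz methods}, arXiv:1503.08235, 2015.

\bibitem{MNR18} A. Ma, D. Needell, and A. Ramdas, {\it Iterative methods for solving factorized linear systems}, arXiv:1701.07453, 2017.

\bibitem{NT} D. Needell and J. A. Tropp, {\it Paved with good intentions: Analysis of a randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014), pp.~199--221.

\bibitem{NZ} Y.-Q. Niu and B. Zheng, {\it On global randomized block Kaczmarz algorithm for solving large-scale matrix equations}, arXiv:2204.13920, 2022.

\bibitem{WLQH} W. Wang, D. Liu, G. Qu, and M. E. Hochstenbach, {\it Deterministic and randomized Kaczmarz methods for $AXB=C$ with applications to color image restoration}, arXiv:2602.03239, 2026.

\bibitem{WZT} N.-C. Wu, Y. Zhou, and Z. Tian, {\it On the alternating randomized block Kaczmarz method}, arXiv:2311.00199, 2023.

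\bibitem{XBL} L. Xing, W. Bao, and W. Li, {\it Kaczmarz-type method for solving matrix equation $AXB=C$}, arXiv:2305.16684, 2023.
\end{thebibliography}

\end{document}
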